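# Price of Precision at a Fixed Tolerance: Nonlinear Encoders for Coded Matrix Multiplication with Few Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate MatDot (AMD) codes lower the recovery threshold of $p$-way partitioned matrix multiplication from $2p-1$ to $p$, but Wang, Jia and Jafar showed that they consume $p$ times as many digits as they deliver. That analysis fixes $p$ and lets the error vanish. We fix the tolerance $\epsilon\le 1/20$ instead, and optimize over codes. In our model the inputs are worst-case with bounded norm, each server returns one product, rounding is worst-case additive noise at a fixed scale, and the decoder is linear. There are $p+r$ servers, of which any $s$ may straggle, where $1\le s\le r$. For fixed $r,s,\epsilon$ and growing $p$, the best linear encoders need words of $\Theta(p)$ bits. If $r+1\le s/(6\epsilon)$, so do the best nonlinear encoders. If $r\ge 6s/\epsilon$ and the blocks have length at least $50\ln(p+r)$, nonlinear encoders need only $\log_2p+O(1)$ bits, and we determine the optimum to within seven bits. Thus, when stragglers are few, approximation can nearly halve the recovery threshold at the cost of a constant number of extra bits per word.

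## I. Introduction

In coded distributed matrix multiplication (CDMM), two matrices $\mathbf U,\mathbf V$ are encoded separately and $N$ servers multiply their shares. The user must recover $\mathbf{UV}$ from any $R$ of the answers. When each share is a fraction $1/p$ of a matrix, MatDot codes [1] have recovery threshold $R=2p-1$, which is optimal among exact linear codes [2]. Jeong et al. [3] showed that $R=p$ suffices if any positive error is tolerated.

Wang, Jia and Jafar [4] then counted digits. They found that AMD codes need words of $p\nu$ digits to deliver $\nu$ digits, which makes their upload as large as that of full replication. Their analysis concerns one family of codes, with $p$ fixed and the precision tending to infinity. They point out that other codes, or low precision, might behave differently.

We study both possibilities, with rounding treated as additive noise and with linear decoding (Section III-A). Let $r=N-p$ be the redundancy, $s=N-R\ge1$ the number of stragglers, and $\epsilon=2^{-\nu}\le1/20$ the tolerance. The *price* of a code is its word length minus $\nu$.

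1. **Low precision does not rescue linear encoders.** Once $N/r$ exceeds an absolute constant, their price is $\Omega(\nu N/r)$.
2. **Nonlinear encoders can be exponentially cheaper.** If $r\ge6s/\epsilon$ and the blocks have length at least $50\ln N$, the optimal price is $\log_2(N/r)+O(1)$. The decoder just adds the answers it receives.
3. **The condition on $r$ is tight up to an absolute constant.** For fixed $r,s,\epsilon$ with $r+1\le s/(6\epsilon)$, every encoder pays $\Omega(p)$.

Several other works address precision or approximation. The codes of [5], [6] improve the conditioning of exact recovery without lowering the threshold. Kiani and Draper [7] extend AMD codes to successive approximations. Tang et al. [8] lower the threshold for integer inputs by packing several entries into a proportionally longer word and decoding modularly. OverSketch [9] ignores stragglers, as our code does, but its guarantee is probabilistic over a random sketch. Liu [10] characterizes the precision needed by algebraic formulas of fixed size as the error vanishes. To our knowledge, no earlier work separates linear from nonlinear encoders in this problem.

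Our construction uses Kashin representations [11], whose robustness to lost coefficients was shown by Lyubarskii and Vershynin [12]. Sao et al. [13] discuss them for controlling dynamic range in quantized products. The device of flattening two factors along mutually orthogonal subspaces is known from work on Grothendieck's inequality (see [14]). Our converse for nonlinear encoders uses the Borsuk–Ulam theorem, as do lower bounds on nonlinear widths [15].

*Notation:* $[N]=\{1,\dots,N\}$ and $\log=\log_2$. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the unit ball of $\mathbb R^n$. A vector $x\in\mathbb R^{Nm}$ has blocks $x_1,\dots,x_N\in\mathbb R^m$. For $z\in\mathbb R^N$, let $\langle x,x'\rangle_z=\sum_iz_i\langle x_i,x_i'\rangle$.

## II. Preliminaries

### A. MatDot and AMD Codes

Split $\mathbf U$ by columns and $\mathbf V$ by rows into $p$ blocks each. A MatDot code sends Server $i$ the matrices
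$$\mathbf F_i=\sum_{j=0}^{p-1}\alpha_i^j\mathbf U_j,\qquad \mathbf G_i=\sum_{j=0}^{p-1}\alpha_i^{p-1-j}\mathbf V_j.$$
Their product is the value at $\alpha_i$ of a polynomial of degree $2p-2$ whose middle coefficient is $\mathbf{UV}$. AMD codes take the $\alpha_i$ so small that $p$ values determine this coefficient approximately.

### B. Two Classical Tools

**Borsuk–Ulam theorem.** A continuous odd map $\mathbb R^a\to\mathbb R^b$ with $b<a$ vanishes at some unit vector.

**Gordon's inequality [16].** Let $\Omega$ be a nonempty closed set of unit vectors in $\mathbb R^a$. Let $\Gamma\in\mathbb R^{\ell\times a}$ and $\xi\in\mathbb R^a$ have independent standard Gaussian entries. Then
$$\mathbb E\min_{y\in\Omega}|\Gamma y|\ \ge\ \frac{\ell}{\sqrt{\ell+1}}-\mathbb E\max_{y\in\Omega}\langle\xi,y\rangle.$$

## III. The Price of Precision at a Fixed Tolerance

### A. Framework

Throughout,
$$n=pm,\quad N=p+r,\quad R=N-s,\quad 1\le s\le r,\quad 0<\epsilon=2^{-\nu}\le1/20.$$
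We state the model for the inner product of $u,v\in\mathbb B$. A *code* consists of:

- encoders $F_i,G_i:\mathbb B\to\mathbb R^m$ for $i\in[N]$, which may be arbitrary functions;
- magnitude levels $f_i,g_i>0$, with $|F_i(u)|\le f_i$ and $|G_i(v)|\le g_i$ on $\mathbb B$;
- for each straggler set $E\subset[N]$ with $|E|\le s$, a decoding vector $d^E\in\mathbb R^N$ that vanishes on $E$.

As in [4], rounding is noise scaled to the magnitude levels. At word length $\gamma\ge0$, Server $i$ returns
$$Y_i=\langle F_i(u)+\tilde F_i,\ G_i(v)+\tilde G_i\rangle+\tilde Y_i,$$
where $|\tilde F_i|\le2^{-\gamma}f_i$, $|\tilde G_i|\le2^{-\gamma}g_i$ and $|\tilde Y_i|\le2^{-\gamma}f_ig_i$. In particular,
$$|Y_i-\langle F_i(u),G_i(v)\rangle|\le4\cdot2^{-\gamma}f_ig_i.\tag{1}$$
The code *works at price* $\pi=\gamma-\nu$ if
$$\Big|\sum_id_i^EY_i-\langle u,v\rangle\Big|\le\epsilon$$
for all $u,v\in\mathbb B$, all straggler sets and all admissible noise. Let $\pi^*$ be the infimum of the price over all codes. Let $\pi^*_{\rm lin}$ be the infimum over codes whose encoders are linear maps.

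A share can be rounded to the required accuracy with $m(\gamma+2)$ bits, because the unit ball of $\mathbb R^m$ has a $2^{-\gamma}$-net of at most $(1+2^{\gamma+1})^m$ points.

To multiply matrices, encode each row of $\mathbf U$ and each column of $\mathbf V$. Every server then computes one matrix product of the same shape as in a MatDot code. If these rows and columns have norm at most one, every entry of $\mathbf{UV}$ is recovered within $\epsilon$. This includes the guarantee of [3] for $\|\mathbf U\|_F,\|\mathbf V\|_F\le1$. Our lower bounds also apply to matrices, by restriction to inputs with one nonzero row and one nonzero column, respectively.

Write $F=(F_1,\dots,F_N)$ and $G=(G_1,\dots,G_N)$. The lower bounds use only two consequences of the model:
$$|\langle F(u),G(v)\rangle_{d^E}-\langle u,v\rangle|\le\epsilon,\tag{2}$$
$$\sum_i|d_i^E|f_ig_i\le2^\pi.\tag{3}$$
For (2), set the noise to zero. For (3), compare the two outputs obtained with $\tilde F_i=\tilde G_i=0$ and $\tilde Y_i=\pm2^{-\gamma}f_ig_i\operatorname{sgn}d_i^E$. Taking $u=v$ of unit norm also gives $2^\pi\ge1-\epsilon$.

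### B. Main Results: $N/r$ versus $\log(N/r)$

All statements refer to the model of Section III-A.

**Theorem 1 (linear encoders).** *There is an absolute constant $C$ such that, for all parameters,*
$$\Big(\frac N{6r}-2\Big)\log\frac1{10\epsilon}-1\ \le\ \pi^*_{\rm lin}\ \le\ C\Big(\Big\lceil\frac{ps}r\Big\rceil\log\frac s\epsilon+\log N\Big).$$

**Theorem 2 (arbitrary encoders, enough redundancy).** *If $r\ge6s/\epsilon$ and $m\ge50\ln N$, then*
$$\log\frac Nr-1\ \le\ \pi^*\ \le\ \log\frac Nr+6.$$

**Theorem 3 (arbitrary encoders, converse).**

*(a) For all parameters,* $\displaystyle 2\pi^*+3\ge\frac1{4r}\min\Big(N,\frac s{3\epsilon}\Big)$.

*(b) If $r+1\le s/(6\epsilon)$, then* $\displaystyle 2\pi^*+3\ge\frac N{(r+1)^{s+2}}$.

Since $\pi^*\le\pi^*_{\rm lin}$, these theorems give a phase transition.

**Corollary.** *Fix $r,s,\epsilon$ and let $p\to\infty$ with $m\ge50\ln N$. Then $\pi^*_{\rm lin}=\Theta(p)$, whereas*
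$$\pi^*=\begin{cases}\Theta(p)&\text{if } r+1\le s/(6\epsilon),\\[2pt] \log p+O(1)&\text{if } r\ge6s/\epsilon.\end{cases}$$

The nonlinear code is constructed next. The remaining proofs are in the Appendix.

### C. Kashin Codes: The Upper Bound in Theorem 2

The encoders use the redundancy to make every share small, whatever the input. A missing answer is then a product of two small vectors and can be ignored.

Put $\rho=2/\sqrt r$ and $\ell=\lfloor rm/2\rfloor$. Call a subspace $W\subset\mathbb R^{Nm}$ *flattening* if, for every $x\in\mathbb R^{Nm}$, some $w\in W$ satisfies $\max_i|x_i+w_i|\le\rho|x|$. The following is a block form of Kashin's theorem.

**Lemma 1.** *Under the hypotheses of Theorem 2, a uniformly random $\ell$-dimensional subspace is flattening with probability greater than $1/2$.*

*Proof.* By duality of norms,
$$\min_{w\in W}\max_i|x_i+w_i|=\max\Big\{\langle x,y\rangle: y\in W^\perp,\ \sum_i|y_i|\le1\Big\}.$$
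It therefore suffices that $W^\perp$ miss
$$\Omega=\Big\{y:|y|=1,\ \sum_i|y_i|\le1/\rho\Big\},$$
since then $|y|\le\rho\sum_i|y_i|$ on $W^\perp$. We may take $W^\perp=\ker\Gamma$, where $\Gamma$ is an $\ell\times Nm$ Gaussian matrix.

For a standard Gaussian vector $\xi$, each $|\xi_i|$ is a 1-Lipschitz function with mean at most $\sqrt m$. Hence
$$\mathbb E\max_{y\in\Omega}\langle\xi,y\rangle\le\frac{\mathbb E\max_i|\xi_i|}\rho\le\frac{\sqrt m+\sqrt{2\ln N}}\rho\le0.6\sqrt{rm}.$$
The hypotheses give $r\ge120$ and $m\ge200$, so $\ell/\sqrt{\ell+1}\ge\sqrt{(rm-3)/2}\ge0.7\sqrt{rm}$.

By Gordon's inequality, $\min_{y\in\Omega}|\Gamma y|$ has mean at least $0.1\sqrt{rm}$. It is 1-Lipschitz in $\Gamma$. By Gaussian concentration, it vanishes with probability at most $\exp(-rm/200)<1/2$. ∎

Take a uniformly random orthogonal matrix of order $Nm\ge n+2\ell$. Let $\mathbf Q$ consist of its first $n$ columns, and let $W,W'$ be the spans of the next two groups of $\ell$ columns. By Lemma 1, we can fix an outcome in which both subspaces are flattening. Define
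$$F(u)=\mathbf Qu+w(u),\qquad G(v)=\mathbf Qv+w'(v),$$
with $w(u)\in W$ and $w'(v)\in W'$ chosen so that every block has norm at most $\rho$. Set $f_i=g_i=\rho$.

The range of $\mathbf Q$ and the spaces $W,W'$ are mutually orthogonal. Therefore
$$\sum_{i=1}^N\langle F_i(u),G_i(v)\rangle=\langle u,v\rangle.$$
The user outputs $\sum_{i\notin E}Y_i$. With $\gamma=\nu+\log(N/r)+6$, inequality (1) bounds the error by
$$s\rho^2+4N\rho^22^{-\gamma}=\frac{4s}r+\frac\epsilon4\le\frac{2\epsilon}3+\frac\epsilon4<\epsilon.$$
This proves the upper bound in Theorem 2. The resulting code is deterministic and serves all inputs and all straggler sets. ∎

## IV. Observations

Table I compares word lengths. The upload per server, in bits per entry of each input, is at most $(\gamma+2)/p$.

| Code | Threshold $R$ | Word length $\gamma$ | Condition |
|---|---|---|---|
| MatDot | $2p-1$ | at least $\nu-1$ | |
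| Best linear encoders with $r=s$ | $p$ | $\Theta(p\nu)$ | fixed $s$, large $p$ |
| Kashin, $r=\lceil6s/\epsilon\rceil$ | at most $p+6s/\epsilon$ | at most $\log(N/s)+4$ | $m\ge50\ln N$ |
| Kashin, $r=\lceil\zeta p\rceil$ | at most $(1+\zeta)p$ | at most $\nu+\log(1+1/\zeta)+6$ | $m\ge50\ln N$, $s\le\zeta\epsilon p/6$ |

*Table I. Recovery threshold and word length.*

The second row extends the conclusion of [4], up to a constant factor, to all linear encoders and every tolerance $\epsilon\le1/20$. Their upload is of the same order as that of replication. The last row shows where this conclusion ends. For any $\zeta>0$, threshold $(1+\zeta)p$ costs a number of extra bits per word that depends only on $\zeta$, provided $s\le\zeta\epsilon p/6$.

A restriction on $s$ is unavoidable even when $s$ grows with $p$. By Theorem 3(a), a code with $2\pi+3<N/(4r)$ tolerates at most $12\epsilon r(2\pi+3)$ stragglers. For large $N/r$, the straggler tolerance of Kashin codes is therefore optimal at their price up to a factor $O(\log(N/r))$.

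**Remark 1 (encoding).** Finding $w(u)$ is a convex program. If $m$ is a multiple of $m_0=\lceil50\ln N\rceil$, one may cut $u$ into pieces of length $pm_0$ and encode each piece separately. Squared norms add, so the bound $\rho$ is preserved. The size of each program then depends only on $p$ and $N$.

**Remark 2 (nonlinear decoders).** Suppose the shares are scalar combinations of the $p$ blocks, as in AMD codes, and $m\ge p$. Then the lower bound of Theorem 1 holds for any decoder of $\langle u,v\rangle$, by Smolyak's argument (see [17]).

Indeed, the matrix $(\langle u_j,v_k\rangle)_{j,k}$ ranges over the whole unit ball of the nuclear norm. With $\tilde F_i=\tilde G_i=0$, the possible pairs $(y,t)$ of received answers and true value thus form a compact symmetric convex set. Its projection onto $y$ contains a neighborhood of zero. Since $(0,t)$ and $(0,-t)$ are indistinguishable, the concave function $y\mapsto\max t$ is at most $\epsilon$ at zero. A supergradient $d$ at zero satisfies $|t-\langle d,y\rangle|\le\epsilon$ on the whole set, by symmetry. This gives (2) and (3).

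## V. Numerical Illustration

Table II evaluates the bounds of Theorems 1 and 2 for $\epsilon=1/32$, $s=1$, $r=192$ and $m\ge50\ln N$. With the present constants, the separation appears only in very large systems.

| $N$ | Price with linear encoders, at least | Price of a Kashin code, at most |
|---|---|---|
| 12,288 | 13.5 bits | 12 bits |
| 49,152 | 67.2 bits | 14 bits |
| 196,608 | 282.0 bits | 16 bits |

*Table II. Values of the proved bounds.*

## VI. Conclusion

At a fixed tolerance, the price of precision depends on the class of encoders. For fixed $r$ and $s$, linear encoders pay a price linear in $p$. Nonlinear encoders do so as well until the redundancy reaches the order of $s/\epsilon$. Beyond that point, and for long enough blocks, their price is logarithmic.

The converses rely on the model. Apart from Remark 2 they assume linear decoding, so they do not cover modular decoding of integer inputs as in [8]. They treat rounding as adversarial noise at a fixed scale, and they do not cover guarantees that hold only with high probability, as in [9]. On the achievable side, the flattening subspaces are not explicit. The location of the transition remains open within a factor of about 36, and we do not know whether the dependence on $r$ and $s$ in Theorem 3(b) is necessary.

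## VII. Appendix

In Sections A–C, fix a code satisfying (2) and (3), and put $\beta=0.945$. For $\delta>0$, call $z\in\mathbb R^N$ a *$\delta$-check* if
$$|\langle F(u),G(v)\rangle_z|\le\delta\qquad\text{for all }u,v\in\mathbb B.$$
By (2), the difference of two decoding vectors is a $2\epsilon$-check.

### A. The Lower Bound in Theorem 1

We build a subspace on which the checks are small as quadratic forms. Its codimension is small if the price is small. We then show that its codimension is at least $Nm/6$.

*Normalization.* Choose $d\in\mathbb R^N$ with no zero entry such that $\sum_i|d_i-d_i^\emptyset|f_ig_i\le\epsilon/10$. Then $d$ satisfies (2) with $1.1\epsilon$ in place of $\epsilon$, and
$$\kappa:=\sum_i|d_i|f_ig_i\le1.01\cdot2^\pi.$$
Define $\mathbf A,\mathbf B\in\mathbb R^{Nm\times n}$ by
$$(\mathbf Au)_i=\operatorname{sgn}(d_i)\sqrt{|d_i|g_i/f_i}\,F_i(u),\qquad(\mathbf Bv)_i=\sqrt{|d_i|f_i/g_i}\,G_i(v).$$
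For $j\in[N]$, let $\mathbf T_j$ be the diagonal matrix that multiplies block $i$ by $t_{ji}=1-d_i^{\{j\}}/d_i$. Then $t_{jj}=1$, and
$$\|\mathbf A\|,\|\mathbf B\|\le\sqrt\kappa,\qquad\|\mathbf A^{\mathsf T}\mathbf B-\mathbf I\|\le1-\beta,\qquad\|\mathbf A^{\mathsf T}\mathbf T_j\mathbf B\|\le2.1\epsilon.\tag{4}$$
Thus $\mathbf A$ and $\mathbf B$ have rank $n$. The singular values of $\mathbf B$ lie in $[\sigma,\sqrt\kappa]$, where $\sigma=\beta/\sqrt\kappa$.

*The subspace.* Let $K=1/(10\epsilon)\ge2$. Cover $[\sigma,\sqrt\kappa]$ by the bands $[\sigma K^a,\sigma K^{a+1})$ for $0\le a<L$. Since $\kappa/\beta\le2^{\pi+1}$, we can take
$$L\le1+\frac{\pi+1}{\log K}.\tag{5}$$
Let $H_a$ be the intersection of the range of $\mathbf A$ with the span of the left singular vectors of $\mathbf B$ in band $a$. These spaces are mutually orthogonal, and the range of $\mathbf A$ has codimension $rm$. So $H=\bigoplus_aH_a$ satisfies
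$$\dim H\ge n-Lrm=Nm-(L+1)rm.\tag{6}$$

Each $x\in H_a$ can be written both as $\mathbf Bv$ and as $\mathbf Au$, with
$$|v|\le\frac{|x|}{\sigma K^a},\qquad\beta|u|\le|\mathbf B^{\mathsf T}\mathbf Au|=|\mathbf B^{\mathsf T}x|\le\sigma K^{a+1}|x|.$$
Take $x\in H_a$ and $x'\in H_b$ with $a\le b$. Writing $x=\mathbf Au$ and $x'=\mathbf Bv'$, we obtain from (4)
$$|\langle x,\mathbf T_jx'\rangle|\le\frac{2.1\epsilon K}\beta K^{a-b}|x||x'|=\frac29K^{-|a-b|}|x||x'|.$$
Because $\mathbf T_j$ is symmetric, the last bound also holds for $a>b$. Since $\sum_{k\in\mathbb Z}K^{-|k|}\le3$, summing over pairs of bands gives
$$|\langle x,\mathbf T_jx\rangle|\le\tfrac23|x|^2\qquad(x\in H,\ j\in[N]).\tag{7}$$

*Its dimension.* Put $w_i=\max_j|t_{ji}|\ge1$. Let $\Pi$ be the projection onto $H$ that is orthogonal for $\langle\cdot,\cdot\rangle_w$. Let $e$ be a coordinate vector in block $i$, scaled so that $\langle e,e\rangle_w=1$. Set $x=\Pi e$ and
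$$\theta=\langle x,e\rangle_w=\langle x,x\rangle_w.$$
Then $w_i|x_i|^2\ge\theta^2$ and $|x|^2\le\theta$. Choose $j$ with $|t_{ji}|=w_i$. By (7),
$$\tfrac23\theta\ \ge\ |\langle x,\mathbf T_jx\rangle|\ \ge\ w_i|x_i|^2-\sum_{k\ne i}w_k|x_k|^2\ \ge\ 2\theta^2-\theta.$$
Hence $\theta\le5/6$. Summing over all $Nm$ coordinates gives $\dim H=\operatorname{tr}\Pi\le5Nm/6$. By (6), $(L+1)r\ge N/6$, and (5) gives the stated bound. ∎

### B. Two Lemmas for Arbitrary Encoders

Because decoding is linear, an arbitrary encoder can be replaced by a continuous odd one.

**Lemma 2.** *There is a continuous odd map $\hat G:\mathbb R^n\to\mathbb R^{Nm}$ such that:*

*(i) $|\hat G_i(v)|\le g_i|v|$ for all $i$ and $v$;*

*(ii) $\langle F(v/|v|),\hat G(v)\rangle_{d^E}\ge\beta|v|$ for all $v\neq0$ and all straggler sets $E$;*

*(iii) $|\langle F(u),\hat G(v)\rangle_z|\le\delta|v|$ for all $u\in\mathbb B$, all $v$, and every $\delta$-check $z$.*

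*Proof.* Cover the unit sphere by finitely many open balls of radius $0.005$ centered at unit vectors $v_a$. Let $\{\phi_a\}$ be a continuous partition of unity subordinate to this cover. For a unit vector $v$, put
$$c_a(v)=\tfrac12\big(\phi_a(v)-\phi_a(-v)\big),\qquad\hat G(v)=\sum_ac_a(v)G(v_a),$$
and extend $\hat G$ by positive homogeneity. This map is continuous and odd.

Since $\sum_a|c_a(v)|\le1$, properties (i) and (iii) hold. Also $|\sum_ac_a(v)v_a-v|\le0.005$. So for unit $v$, (2) bounds the left side of (ii) from below by $1-0.005-\epsilon\ge\beta$. ∎

The next lemma says that, at a low price, a check can be large relative to a decoding vector at only a few servers.

**Lemma 3.** *Let $d$ be a decoding vector and $z$ a $\delta$-check. Then the set $I=\{i:|z_i|\ge\frac32\delta|d_i|\}$ has at most $(2\pi+3)r$ elements.*

*Proof.* Suppose not, and let $L=\lceil|I|/r\rceil-2$. Then $L>2\pi+1>0$ and $|I|>(L+1)r$. Consider the following equations in $v_0,\dots,v_L\in\mathbb R^n$:
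$$\hat G_i(v_0)=0\qquad(i\notin I),\tag{8}$$
$$d_i\hat G_i(v_{k+1})=z_i\hat G_i(v_k)\qquad(i\in[N],\ 0\le k<L).\tag{9}$$
They ask for a zero of a continuous odd map. The number of scalar equations is
$$m(N-|I|+LN)<m(L+1)(N-r)=(L+1)n.$$
By the Borsuk–Ulam theorem, there is a nonzero solution.

If $v_{k+1}\ne0$, put $u=v_{k+1}/|v_{k+1}|$. Lemma 2 and (9) give
$$\beta|v_{k+1}|\le\langle F(u),\hat G(v_{k+1})\rangle_d=\langle F(u),\hat G(v_k)\rangle_z\le\delta|v_k|.$$
The inequality $\beta|v_{k+1}|\le\delta|v_k|$ also holds when $v_{k+1}=0$. Hence $v_0\ne0$ and $|v_L|\le(\delta/\beta)^L|v_0|$.

For $i\in I$ with $d_i\ne0$, equation (9) gives $|\hat G_i(v_L)|\ge(\frac32\delta)^L|\hat G_i(v_0)|$. Using Lemma 2, (8) and (3), we get
$$\beta|v_0|\le\sum_{i\in I}|d_i|f_i|\hat G_i(v_0)|\le\big(\tfrac32\delta\big)^{-L}2^\pi|v_L|\le\big(\tfrac32\beta\big)^{-L}2^\pi|v_0|.$$
Since $\frac32\beta>\sqrt2$, this implies $L\le2\pi+2\log(1/\beta)<2\pi+1$, a contradiction. ∎

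### C. The Lower Bounds in Theorems 2 and 3

Write $d=d^\emptyset$. For every $J\subset[N]$ with $|J|=r+1$, the Borsuk–Ulam theorem provides a unit vector $v$ with
$$\hat G_i(v)=0\qquad(i\notin J),\tag{10}$$
because these are only $(p-1)m<n$ equations.

*Lower bound in Theorem 2.* By (10) and Lemma 2, $\sum_{i\in J}|d_i|f_ig_i\ge\beta$ for every such $J$. Averaging over $J$ and using (3) gives
$$2^\pi\ge\frac{\beta N}{r+1}\ge\frac N{2r},$$
where the last step uses $r\ge2$. ∎

*Theorem 3(a).* Let $q=\min(\lfloor N/s\rfloor,\lfloor1/(3\epsilon)\rfloor)$, and choose disjoint sets $E_1,\dots,E_q$ of size $s$. For independent uniform signs $\chi_a$, the vector
$$z=\sum_{a=1}^q\chi_a(d-d^{E_a})$$
is a $\frac23$-check. If $i\in E_a$, then $z_i$ equals $\chi_ad_i$ plus a term independent of $\chi_a$. So $|z_i|\ge|d_i|$ with probability at least $1/2$. Some choice of signs therefore gives at least $qs/2$ such indices. By Lemma 3,
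$$(2\pi+3)r\ge\frac{qs}2\ge\frac14\min\Big(N,\frac s{3\epsilon}\Big).\qquad∎$$

*Theorem 3(b).* Suppose that $2\pi+3<N/(r+1)^{s+2}$. For each nonempty $E$ with $|E|\le s$, put
$$z^E=d-d^E,\qquad I_E=\{i:|z_i^E|\ge3\epsilon|d_i|\}.$$
Then $z^E$ agrees with $d$ on $E$, so $E\subset I_E$. By Lemma 3, $|I_E|<N/(r+1)^{s+1}$.

Draw $r+1$ distinct servers at random, in order, and call their set $J$. Consider pairs $(E,i)$ with $\emptyset\ne E\subset J$, $|E|\le s$ and $i\in J\setminus E$. There are at most $(r+1)r^s$ choices for their positions in the draw. For each choice, conditionally on $E$, the event $i\in I_E$ has probability
$$\frac{|I_E|-|E|}{N-|E|}\le\frac{|I_E|}N<(r+1)^{-s-1}.$$
By the union bound, some $J$ has $i\notin I_E$ for every such pair. Fix this $J$.

Take $v$ as in (10), and let $y_i=d_i\langle F_i(v),\hat G_i(v)\rangle$ for $i\in J$. By Lemma 2(ii), $\sum_iy_i\ge\beta$. If $P>0$ is the sum of the positive $y_i$, then $\sum_i|y_i|\le2P-\beta$.

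Let $E$ index the $s$ largest positive $y_i$, or all the positive ones if there are fewer than $s$. Then $\sum_{i\in E}y_i\ge sP/(r+1)$. Lemma 2(iii) and the choice of $J$ give
$$2\epsilon\ \ge\ \langle F(v),\hat G(v)\rangle_{z^E}\ \ge\ \sum_{i\in E}y_i-3\epsilon\sum_{i\in J}|y_i|\ \ge\ \Big(\frac s{r+1}-6\epsilon\Big)P+3\beta\epsilon.$$
The coefficient of $P$ is nonnegative by hypothesis, and $3\beta>2$. This is a contradiction. ∎

### D. The Upper Bound in Theorem 1

We use several AMD codes side by side, each with a linear correction of $v$. Split the $p$ blocks as evenly as possible into $\min(p,\lfloor r/s\rfloor)$ groups. Each group has $k\le\lceil2ps/r\rceil$ blocks and is given $k+s$ servers. This uses at most $N$ servers.

Consider one group, with blocks $u_0,\dots,u_{k-1}$ and $v_0,\dots,v_{k-1}$. Put $\alpha=\epsilon/(4s)$ and $\alpha_i=\alpha i/(k+s)$ for $i\in[k+s]$. Write $\prod_i(1-\alpha_ix)=\sum_tc_tx^t$, and define
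$$v_j'=\sum_{t=0}^jc_tv_{j-t},\qquad F_i=\sum_{j=0}^{k-1}\alpha_i^ju_j,\qquad G_i=\sum_{j=0}^{k-1}\alpha_i^{k-1-j}v_j'.$$
We may take $f_i=2$ and $g_i=2^{k+1}$.

The user picks a set $S$ of $k$ responding servers in the group and applies the divided-difference weights $d_i=\prod_{l\in S\setminus\{i\}}(\alpha_i-\alpha_l)^{-1}$. For $t\ge1-k$, the sum $\sum_{i\in S}d_i\alpha_i^{k-1+t}$ is the coefficient of $x^t$ in the power series $\prod_{i\in S}(1-\alpha_ix)^{-1}$. The noiseless output of the group is therefore
$$\sum_{j\ge j'}b_{j-j'}\langle u_j,v_{j'}\rangle,\qquad\text{where}\quad\sum_tb_tx^t=\prod_{i\in[k+s]\setminus S}(1-\alpha_ix).$$
Here $b_0=1$ and $\sum_{t\ge1}|b_t|\le(1+\alpha)^s-1\le\epsilon/2$. By Cauchy–Schwarz, within and then across groups, the sum of the group outputs is within $\epsilon/2$ of $\langle u,v\rangle$.

For $k\ge2$ we have $\prod_{l\in S\setminus\{i\}}|i-l|\ge(k-1)!/2^{k-1}$ and $(k+s)/(k-1)\le s+2$. Thus
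$$|d_i|\le\big(2\mathrm e(s+2)/\alpha\big)^{k-1},$$
which also holds for $k=1$. By (1), the noise contributes at most $\epsilon/2$ once $2^\pi\ge8\sum_i|d_i|f_ig_i$, where the sum runs over all groups. This holds with $\pi=O(\lceil ps/r\rceil\log(s/\epsilon)+\log N)$. ∎

## References

[1] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[2] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[3] H. Jeong, A. Devulapalli, V. R. Cadambe and F. Calmon, "$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973.

[4] J. Wang, Z. Jia and S. A. Jafar, "Price of precision in coded distributed matrix multiplication: A dimensional analysis," arXiv:2105.07567.

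[5] M. Fahim and V. R. Cadambe, "Numerically stable polynomially coded computing," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[6] A. Ramamoorthy and L. Tang, "Numerically stable coded matrix computations via circulant and rotation matrix embeddings," arXiv:1910.06515.

[7] S. Kiani and S. C. Draper, "Successive approximation coding for distributed matrix multiplication," arXiv:2201.03486.

[8] L. Tang, K. Konstantinidis and A. Ramamoorthy, "Erasure coding for distributed matrix multiplication for matrices with bounded entries," arXiv:1811.02144.

[9] V. Gupta, S. Wang, T. Courtade and K. Ramchandran, "OverSketch: Approximate matrix multiplication for the cloud," arXiv:1811.02653.

[10] M. Liu, "Precision complexity of algebraic computation: From border rank to quantization and dropout," arXiv:2612.21447.

[11] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

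[12] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[13] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal, "A nuclear-norm lower bound for dithered scalar quantization of matrix products," arXiv:2609.05641.

[14] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society, 1986.

[15] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317. Springer, 1988.

[17] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.
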